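# A Noise Dichotomy for Learning Utility Functions From Pairwise Comparison Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when selecting comparison queries makes a utility function easier to learn, if two candidates can be compared only when they share a context, such as a prompt, and the embedding need not be invertible. We show that the answer is determined by the noise in the responses. Call the noise *nowhere flat* if it gives every interval of possible utility differences a probability at least polynomial in the interval's length. For such noise, even when its distribution is unknown, active learning has two advantages over passive learning. With a known embedding, the number of labels falls from $\Omega(1/\varepsilon)$ to polylogarithmic in $1/\varepsilon$. With an unknown sequential embedding, a cryptographically hard problem becomes solvable in polynomial time. Both guarantees are impossible for every other noise distribution, *including no noise at all*: the first unconditionally, and the second under a standard cryptographic assumption. In dimension $m$, the cost is governed by the flattest part of the noise c.d.f. at resolution about $1/\sqrt m$. For linear utilities we give nearly matching query bounds for every noise distribution.

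## 1 Introduction

Reward models for language models are trained by showing people two responses to a prompt and asking which is better [25]. Such labels are costly, so it matters how much can be gained by choosing the pairs. The labels are also noisy, and one would expect reliable annotators to make a careful choice of pairs more effective.

Ge, Juba, and Vorobeychik [13] studied this problem for linear utilities $u(x)=w^T\phi(x)$ under a general random utility model. They found that active learning can be much stronger than passive learning. They also observed that noise can help a passive learner estimate $w$. For their active algorithms, noise is only a cost. These algorithms invert the embedding $\phi$ to manufacture pairs with a prescribed feature difference. The authors identify this inversion, and the restriction to linear utilities over a known embedding, as limitations.

We remove both requirements, and ask *for which noise distributions the advantage of active learning survives*. As in reward modeling, a comparison involves two candidates with the same context. The goal is to predict preferences under an arbitrary distribution, ignoring pairs whose utilities differ by less than a tolerance $\gamma$. We answer the question for every noise distribution, using one modulus $\omega(\theta)$. It is the least increase of the variance-stabilized noise c.d.f. over an interval of relative length $\theta$.

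We first consider an arbitrary known embedding of dimension $m$. Passive learning to error $\varepsilon$ needs $\Omega(1/\varepsilon)$ labels. We show that the number of active queries is
$$\omega(1/\sqrt m)^{-2}$$
whenever this is below $1/\varepsilon$, up to logarithmic factors in the bound and in the argument of $\omega$ (Theorems 5 and 6). Ignorance of the noise distribution costs at most a further factor of about $m$ (Theorem 7). Both algorithms run in polynomial time and query only pairs drawn from the input distribution.

We then consider unknown embeddings. Candidates are strings, and we assume only that each prefix affects the utility linearly through $m$ hidden features. Passive learning is now cryptographically hard. The same modulus, at resolution $1/\sqrt m$ up to factors polynomial in the other parameters, decides whether active learning takes polynomial time (Theorems 8 and 9).

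Together these results give a dichotomy (Theorem 10): both advantages exist if the noise is nowhere flat, and neither exists otherwise. Noise-free responses, constant-rate label flips, and noise of small bounded support all fall on the negative side. Under the Bradley-Terry model with inverse temperature $B$, the cost grows like $e^B$, so more reliable annotators make active learning harder. Under Cauchy noise the cost remains polynomial in $B$.

## 2 Related Work

**Active Learning of Linear Models:** Choosing which sampled points to label does not help in the worst case for noise-free halfspaces [8]. It does help, under a margin condition, when responses follow a known link whose slope is bounded below [2, 9, 27]. Our bounds contain these two phenomena as special cases, and cover links that are discontinuous, nearly flat, or unknown. Kane et al. [19] obtain exponential savings from an additional oracle that compares margins, and Hopkins et al. [18] allow that oracle to be noisy. Theorem 7 uses the inference framework of [19], but extracts approximate margin comparisons from the label noise itself.

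**Saturation and Misspecification:** Factors exponential in the reward range appear in estimation bounds for the Bradley-Terry model [28]. Nearly orthogonal vectors have been used to hide a good action in logistic bandits [10] and in misspecified linear models [11, 22], where the scale $1/\sqrt m$ also arises. Our lower bounds adapt this idea to an arbitrary link. Theorem 6 combines elimination by optimal design [21, 22] with multilevel Monte Carlo [14].

**Learning Hidden Structure With Queries:** Functions with low-rank prefix-suffix matrices are learnable from exact values [7]. Closest to Theorem 8 is the algorithm of Golowich et al. [16], which learns low-rank language models from approximate logits. Liu [23] learns sums of ridge functions from approximate values. These algorithms need numerical values, whereas an unknown link reveals only an approximate order. Nuclear norms have been used to learn automata [5], and low-rank matrices have been fitted through unknown monotone maps [12, 17], but these works do not give distribution-free polynomial-time learning in our model. On the negative side, Angluin and Kharitonov [3] showed that membership queries can be made useless cryptographically. Theorem 9 shows that one short flat interval anywhere in the link has this effect.

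## 3 Preliminaries

Every candidate $x$ has a *context*. A *pair* $(x,x')$ consists of two candidates with the same context. The unknown utility $u$ takes values in $[0,1]$, and the *gap* of a pair is $g=u(x')-u(x)$. A query on the pair returns $1$ with probability $F(g)$ and $0$ otherwise, independently of all other queries.

We assume only that $F$ is nondecreasing and that $F(t)+F(-t)=1$. This covers every random utility model with i.i.d. additive noise and random tie-breaking. In the noise-free case, $F$ is a step at zero.

Pairs are drawn from an unknown distribution $\mathcal P$. Noisy responses cannot resolve arbitrarily small gaps [13], so we fix a tolerance $\gamma\in(0,1]$. The error of a real-valued predictor $\hat g$ on pairs is
$$e_\gamma(\hat g,u)=\Pr_{\mathcal P}\big(|g|\ge\gamma\ \text{ and }\ \hat g\,g\le 0\big).$$
A utility $\hat u$ defines the predictor $\hat g=\hat u(x')-\hat u(x)$. When all gaps have magnitude at least $\gamma$, this is the prediction error $e_1$ of [13], with predicted ties counted as mistakes.

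**Definition 1 (Learning from pairwise comparisons).** An algorithm learns a class $\mathcal U$ if, for every $u\in\mathcal U$ and every $\mathcal P$, it returns a predictor with $e_\gamma\le\varepsilon$ with probability at least $1-\delta$. A *passive* learner receives i.i.d. pairs from $\mathcal P$, with one response each. An *active* learner receives unlabeled pairs from $\mathcal P$ and may query any pairs, repeatedly if it wishes. Running time includes the time to evaluate the predictor.

We consider two classes. For a known embedding $\phi$ into $[0,1]^m$, the class $\mathcal U_\phi$ consists of the utilities $w^T\phi(x)$ with $w\ge0$ and $\|w\|_1=1$, as in [13]. We identify a pair with $\Delta=\phi(x')-\phi(x)$, so that $g=w^T\Delta$.

For unknown embeddings, candidates are strings in $\Sigma^d$ with $|\Sigma|=q$. The context is a prefix of fixed length.

**Definition 2 (Rank).** A function $u$ on $\Sigma^d$ has rank at most $m$ if, for every $0\le j\le d$, there are maps $\phi_j,w_j$ into $\mathbb R^m$ such that $u(x)=w_j(x_{>j})^T\phi_j(x_{\le j})$.

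The learner is not given these maps. Examples include weighted automata with $m$ states and decision-tree ensembles with $m$ leaves in total. A linear utility over $k$ features, each computed in one pass with $s$ states, has rank at most $ks$.

We measure a response probability $p$ by its *angle* $\arcsin\sqrt p-\pi/4$. Let $A(t)$ be the angle of $F(t)$. The function $A$ is odd and nondecreasing.

**Definition 3 (Flatness).** For $\theta\in(0,1]$, let
$$\omega(\theta)=\inf\big\{A(t')-A(t):\ -1\le t<t'\le1,\ \ t'-t\ge\theta\max(|t|,|t'|,\gamma)\big\}.$$
We call $F$ *nowhere flat* if there are $c,C>0$ such that $F(t')-F(t)\ge c(t'-t)^C$ whenever $-1\le t<t'\le1$.

The function $\omega$ is nondecreasing, and we set $0^{-2}=\infty$. An algorithm that does not know $F$ is given only the relevant value of $\omega$, which sets its number of repetitions. A lower bound on that value can be used in its place.

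The *score* $\hat A$ of a pair queried $T$ times is the angle of the observed fraction of ones.

**Lemma 1.**

*(a) For $s>0$, $\Pr(|\hat A-A(g)|\ge s)\le2e^{-Ts^2}$.*

*(b) Suppose two oracles answer every query with probabilities whose angles differ by at most $s$. Then the views of a learner making at most $Q$ queries differ by at most $s\sqrt Q$ in total variation.*

*Proof.* We may assume $s\le\pi/2$. Bernoulli distributions whose angles differ by $s$ have Bhattacharyya coefficient $\cos s$. Their KL divergence is therefore at least $-2\ln\cos s\ge s^2$, and (a) follows from the Chernoff bound.

For (b), fix the learner's coins and unlabeled data. By induction on the queries, the two transcript distributions have coefficient at least $\cos^Qs$. Their distance is at most $\sqrt{1-\cos^{2Q}s}\le s\sqrt Q$. ∎

We use three standard facts about a set system of VC dimension $D$ [4, 15].

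- With probability $1-\delta$, a sample of size $O((D\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ meets every set of probability above $\varepsilon$.
- With probability $1-\delta$, a sample of size $O((D+\log\frac1\delta)/\varepsilon^2)$ estimates the probabilities of all sets within $\varepsilon$.
- If the sets have $p$ real parameters, and membership of each point is decided by the sign of a polynomial of degree at most $k$ in them, then $D=O(p\log 2k)$.

The notation $\tilde O$ hides factors polylogarithmic in $m,1/\gamma,1/\varepsilon,1/\delta$. Our computational lower bounds use the following assumption, which is implied by the nonuniform decisional Diffie-Hellman assumption [24].

**Assumption 1.** There are pseudorandom functions $G:\{0,1\}^\kappa\to\{\pm1\}$ in $\mathrm{NC}^1$ that are secure against polynomial-size oracle circuits.

## 4 Passive Learning

We first record two baselines, which hold for every $F$ and follow by standard arguments.

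In all our lower bounds, each context $c$ has two candidates, $(c,0)$ and $(c,1)$. Given a function $g$ from contexts to $[-1,1]$, define
$$u_g(c,b)=\tfrac12+(b-\tfrac12)g(c).$$
The pair $((c,0),(c,1))$ has gap $g(c)$, and we identify this pair with $c$. The map $g\mapsto u_g$ preserves convex combinations, so we can specify an embedding by the gaps of its coordinates.

**Proposition 2.** *For every $F$, $\varepsilon<1/2$ and $\delta\le1/3$, there is an embedding with $m=2$ for which passive learning of $\mathcal U_\phi$ needs more than $1/(8\varepsilon)$ labels.*

*Proof.* Take two contexts, one of which has probability $2\varepsilon$. On that context the two coordinates have gaps $\gamma$ and $-\gamma$. On the other, both have gap $\gamma$. Let $u$ be a uniformly random coordinate. A sample of size at most $1/(8\varepsilon)$ misses the first context with probability at least $3/4$. The learner therefore errs on it with probability at least $3/8$. ∎

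**Proposition 3.** *Under Assumption 1, for every $F$, utilities of rank at most $5$ are not passively learnable in polynomial time with $\varepsilon=\delta=1/10$.*

*Proof.* We use the input repetition of [20, 26]. By Barrington's theorem [6], $G$ is computed by a branching program of width $5$ and length $\ell=\mathrm{poly}(\kappa)$. Let a context consist of $\ell$ blocks of $\kappa$ bits, so that $d=\kappa\ell+1$. Call it *valid* if it has the form $z^\ell$.

Let the $i$-th instruction of the program read its bit from the $i$-th block. This gives a one-pass program $\bar G$ with five states such that $\bar G(z^\ell)=G(z)$. Thus $u_{\gamma\bar G}$ has rank at most $5$. Let $\mathcal P$ be uniform on valid contexts.

Given an oracle for $G$, we can simulate the learner and test its prediction on a fresh valid context. The prediction is correct with probability at least $0.81$. If the oracle is a random function, it is correct with probability at most $\frac12+\mathrm{poly}(\kappa)2^{-\kappa}$. Hard-wiring $F(\gamma)$ to $\kappa$ bits changes these probabilities negligibly, so Assumption 1 is violated. ∎

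## 5 Active Learning

An active learner saves labels by inferring the preference on one pair from responses on others. A flat interval of $F$ prevents this. The next lemma changes one preference while keeping every other gap inside such an interval.

**Lemma 4.** *Let $\kappa\ge1$, $\theta\in(0,1]$ and $Q<\omega(\theta)^{-2}/100$. There are $t_0\in[-1,1]$ and linear maps $h_1,\dots,h_k:\mathbb F_2^\kappa\to\mathbb F_2^r$, with $k2^r\le240\kappa/\theta^2$, such that the functions*
$$g_\sigma(z)=t_0+(\sigma\gamma-t_0)\frac{|\{i:h_i(z)=0\}|}{k},\qquad\sigma=\pm1,$$
*satisfy $g_\sigma(0)=\sigma\gamma$ and $\sqrt Q\,|A(g_\sigma(z))-A(t_0)|\le1/10$ for all $z\ne0$.*

*Proof.* Choose $2^r\in[24/\theta,48/\theta)$ and $k=\lceil4\kappa/\theta\rceil$, and draw the maps uniformly and independently. For $z\ne0$, the number of maps vanishing at $z$ is binomial with mean at most $\theta k/24$. By the Chernoff bound, it reaches $\theta k/4$ with probability at most $2^{-\theta k/4}\le2^{-\kappa}$. Hence some choice of maps keeps it below $\theta k/4$ for all $z\neq0$.

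By Definition 3, there is an interval $[t,t']$ of length at least $\theta\max(|t|,|t'|,\gamma)$ with $\sqrt Q\,(A(t')-A(t))\le1/10$. Let $t_0$ be its midpoint. For $z\ne0$,
$$|g_\sigma(z)-t_0|\le2\max(|t_0|,\gamma)\cdot\theta/4\le(t'-t)/2.$$
So $g_\sigma(z)\in[t,t']$, and the claim follows because $A$ is monotone. ∎

### 5.1 Predicting Preferences With a Known Embedding

We begin with the lower bound. It holds even if the learner knows $F$ and $\mathcal P$ and has unlimited time.

**Theorem 5.** *Let $\varepsilon<1/2$, $\delta\le1/3$, and $\theta=22\sqrt{\log_2(1/\varepsilon)/m}\le1$. For every $F$, an active learner that learns $\mathcal U_\phi$ for all embeddings of dimension $m$ makes, in the worst case, at least*
$$\tfrac1{100}\min\{1/\varepsilon,\ \omega(\theta)^{-2}\}$$
*queries.*

*Proof.* Suppose it makes at most $Q$ queries, with $Q$ below this bound. Choose $\kappa$ with $2^\kappa<1/\varepsilon\le2^{\kappa+1}$ and apply Lemma 4. Let $\mathcal P$ be uniform on the contexts $z\in\mathbb F_2^\kappa$.

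The embedding has one coordinate for each $(i,a,\sigma)\in[k]\times\mathbb F_2^r\times\{\pm1\}$. Its gap at $z$ is $\sigma\gamma$ if $h_i(z)=a$, and $t_0$ otherwise. There are at most $480\kappa/\theta^2\le m$ coordinates, and we pad with unused ones. Draw $z^*$ and $\sigma$ uniformly, and let $w$ be uniform on the coordinates $(i,h_i(z^*),\sigma)$. The gap at $z$ is then $g_\sigma(z+z^*)$.

Let $E$ be the event that the learner never queries $z^*$ and fails to predict the sign $\sigma$ there. First run it against an oracle that treats every context as having gap $t_0$. Its view is independent of $(z^*,\sigma)$, so
$$\Pr(E)\ge\tfrac12(1-Q2^{-\kappa})\ge0.49.$$
Now switch to the true oracle on all contexts except $z^*$. By Lemmas 1(b) and 4, this changes $\Pr(E)$ by at most $0.1$. Switching at $z^*$ as well does not change $\Pr(E)$. Hence, with probability at least $0.39$, the error is at least $2^{-\kappa}>\varepsilon$. ∎

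In particular, if $F$ is constant on any subinterval of $[-1,1]$, then $\Omega(1/\varepsilon)$ queries are needed already in dimension $O(\log\frac1\varepsilon)$.

We next match this bound when $F$ is known. Measuring $m$ gaps to precision $1/\sqrt m$ would lose a factor of $m$. Instead, we take many coarse measurements and correct their bias with a few precise ones.

Let $L$ be the least integer with $2^L\ge50\sqrt m$, and let $\omega_0=\omega(1/(100\sqrt m))\le\omega(2^{-L})$. Suppose a pair $X$ is known to have its gap in $[-s,s]$, where $\gamma\le s\le1$. For $1\le j\le L$, a *level-$j$ reading* $r_j(X)$ scores the pair using
$$T_j=\big\lceil4^{j-L}\omega_0^{-2}\ln(2/\delta')\big\rceil$$
fresh queries. It returns the largest multiple $t$ of $2^{-j}s$ in $[-s,s]$ with $A(t)\le\hat A$, or $-s$ if there is none. We set $r_0=0$. Here $\delta'$ is $\delta/3$ divided by the maximum number of readings in Algorithm 1.

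---

**Algorithm 1: Active Learning With Known Noise**

1. Draw a pool $U$ of $N=\tilde O(m/\varepsilon)$ unlabeled pairs. Set $s=1$.
2. While $s\ge\gamma$ and $U$ is nonempty:
   - Compute a distribution $\pi$ on $U$ such that $V=\mathbb E_\pi[XX^T]$ has range $\mathrm{span}(U)$ and $\Delta^TV^+\Delta\le2m$ for all $\Delta\in U$.
   - For $j=1,\dots,L$, draw $n_j=30L\,4^{L-j}$ pairs $X_{ji}$ from $\pi$ and read each at levels $j$ and $j-1$. For every $\Delta\in U$, compute
   $$Y(\Delta)=\sum_{j=1}^L\frac1{n_j}\sum_{i=1}^{n_j}(\Delta^TV^+X_{ji})\big(r_j(X_{ji})-r_{j-1}(X_{ji})\big).$$
   - Repeat the previous step $O(\log(N\log(2/\gamma)/\delta))$ times and take the median for each $\Delta$.
   - If a median has magnitude at least $s/4$, record its sign and remove the pair from $U$. Then halve $s$.
3. By linear programming, return $\hat w$ in the simplex that agrees strictly with all recorded signs.

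---

The distribution $\pi$ exists by the Kiefer-Wolfowitz theorem and can be computed in polynomial time [21, 22].

**Theorem 6.** *For every embedding and every known $F$ with $\omega_0>0$, Algorithm 1 learns $\mathcal U_\phi$ using*
$$\tilde O\Big(\omega\big(1/(100\sqrt m)\big)^{-2}\Big)$$
*queries. Given an oracle that evaluates $F$, its time is polynomial in this bound and the pool size.*

*Proof.* Consider an iteration in which all gaps in $U$ lie in $[-s,s]$. A subinterval of length $2^{-j}s$ splits into $2^{L-j}$ intervals of length $2^{-L}s$, so $A$ increases across it by at least $2^{L-j}\omega_0$. By Lemma 1(a), the score in a level-$j$ reading has error below $2^{L-j}\omega_0$, except with probability $\delta'$. In that case
$$|r_j(X)-w^TX|\le2^{1-j}s.\tag{1}$$
This also holds for $j=0$. For the analysis, clip every reading so that (1) always holds. Over the whole run, clipping changes some reading with probability at most $\delta/3$.

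The expectation of $Y(\Delta)$ now telescopes to $\mathbb E[(\Delta^TV^+X)\,r_L(X)]$. We have
$$\mathbb E[(\Delta^TV^+X)\,X^Tw]=w^T\Delta,\qquad\mathbb E[(\Delta^TV^+X)^2]\le2m.$$
By (1) and Cauchy-Schwarz, the bias is at most $\sqrt{2m}\,2^{1-L}s\le s/16$. Also $|r_j-r_{j-1}|\le6\cdot2^{-j}s$, so
$$\mathrm{Var}\,Y(\Delta)\le\sum_{j=1}^L\frac{72m\,4^{-j}s^2}{n_j}=\frac{72m}{30\cdot4^L}s^2\le\frac{s^2}{1024}.$$
By Chebyshev's inequality, $Y(\Delta)$ is within $s/8$ of $w^T\Delta$ with probability at least $3/4$. Hence all medians in all iterations have this accuracy, except with probability $\delta/3$.

Every recorded sign is then correct, and the remaining gaps lie in $[-s/2,s/2]$, as the next iteration requires. At termination, every pool pair with $|g|\ge\gamma$ has a recorded sign. The true $w$ is feasible in step 3, so $\hat w$ makes no error on the pool. The error sets have VC dimension $O(m)$, which gives $e_\gamma\le\varepsilon$ except with probability $\delta/3$.

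Finally, $2^{L-j}\omega_0\le\pi/2$, so rounding $T_j$ up costs only a constant factor. Thus $n_j(T_j+T_{j-1})=\tilde O(\omega_0^{-2})$, where $T_0=0$. The numbers of levels, repetitions and iterations are logarithmic. ∎

If $F$ is unknown, scores cannot be converted into gaps. They still order the gaps approximately, and this is enough.

Let $n=O(m\log(2m/\gamma))$ be the least integer $n\ge100$ with $1+101m\ln(1+4n/\gamma^2)\le n/2$. Put $\theta=1/\sqrt n$ and $R=\lceil\log_2(3/(\varepsilon\delta))\rceil$. A set $\mathcal W$ of weight vectors *settles* $\Delta$ if $v^T\Delta>-\gamma$ for all $v\in\mathcal W$, or if $v^T\Delta<\gamma$ for all $v\in\mathcal W$. It predicts $+1$ in the first case and $-1$ otherwise.

---

**Algorithm 2: Active Learning With Unknown Noise**

Repeat for $R$ rounds:

1. Draw $\lceil(2n+8\ln(3R/\delta))/\varepsilon\rceil$ pairs. Keep the first $n-1$ that no stored set settles. If there are fewer, stop.
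2. Score each kept pair with $\lceil4\omega(\theta)^{-2}\ln(6nR/\delta)\rceil$ queries.
3. Reverse each pair with a negative score, and negate that score. Sort the pairs by increasing score as $\Delta_1,\Delta_2,\dots$, breaking ties randomly.
4. Store the set $\mathcal W$ of all $v$ in the simplex such that
$$v^T\Delta_i\ge-\theta\gamma\ \text{ for all }i,\qquad v^T(\Delta_i-\Delta_j)\le\theta(v^T\Delta_i+2\gamma)\ \text{ for all }i<j.\tag{2}$$

Predict on a new pair using the first stored set that settles it, and arbitrarily if none does.

---

**Theorem 7.** *For every embedding and every $F$ with $\omega(\theta)>0$, where $\theta=\Theta(1/\sqrt{m\log(2m/\gamma)})$ is as above, Algorithm 2 learns $\mathcal U_\phi$ without knowing $F$. It uses $\tilde O(m\,\omega(\theta)^{-2})$ queries, and time polynomial in this bound and $1/\varepsilon$.*

*Proof.* The query bound is immediate, and settling can be tested by linear programming.

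*Settled pairs cause no errors.* Except with probability $\delta/3$, all scores have error below $\omega(\theta)/2$. Write $g_i=w^T\Delta_i$. Since $A(g_i)>-\omega(\theta)$, a negative $g_i$ satisfies $|g_i|<\theta\max(|g_i|,\gamma)$. Hence $g_i\ge-\theta\gamma$. If $i<j$ and $g_i>g_j$, then $A(g_i)-A(g_j)<\omega(\theta)$, so
$$g_i-g_j<\theta\max(g_i,\gamma)\le\theta(g_i+2\gamma).$$
Thus $w$ satisfies (2). A settled pair with $|g|\ge\gamma$ is therefore predicted correctly.

*Each round settles half of the remaining mass in expectation.* Add one more unsettled pair, drawn and scored in the same way, and sort all $n$ pairs. By exchangeability, the position of the extra pair is uniform given the sorted list. It suffices to show that, in any list $\Delta_1,\dots,\Delta_n$, at least half of the vectors are settled by the constraints (2) on their predecessors.

For $i\ge2$, let $D_i=\Delta_i-\Delta_{i-1}$. Define
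$$V_i=\gamma^2I+\sum_{j=2}^iD_jD_j^T,\qquad\ell_i=D_i^TV_{i-1}^{-1}D_i.$$
As in the elliptical potential argument [1], the determinant lemma and $\|D_j\|_2^2\le4m$ give
$$\sum_{i=2}^n\ln(1+\ell_i)=\ln\frac{\det V_n}{\det V_1}\le m\ln(1+4n/\gamma^2).$$
By the choice of $n$, at least $n/2$ indices $i\ge2$ have $\ell_i\le1/100$.

Fix such an $i$, and any $v$ in the simplex satisfying (2) on indices below $i$. Let $s_j=v^T\Delta_j+2\gamma$, let $\bar s_j=\max_{j'\le j}s_{j'}$, and let $S=\bar s_{i-1}$. For $j<i$, the constraints give $s_j\ge1.9\gamma$ and $(1-\theta)\bar s_j\le s_j\le\bar s_j$.

For $2\le j<i$, the number $v^TD_j$ is therefore within $\theta S$ of $\bar s_j-\bar s_{j-1}$. These increments are nonnegative and sum to at most $S$. Hence
$$v^TV_{i-1}v\le\gamma^2+(S+\theta S\sqrt n)^2\le5S^2.$$
Since $S\le s_{i-1}/0.9$, Cauchy-Schwarz gives $|v^TD_i|\le\sqrt{5\ell_i}\,S\le s_{i-1}/4$. Thus $s_i\ge\frac34\cdot1.9\gamma>\gamma$, which means $v^T\Delta_i>-\gamma$. So $\Delta_i$ is settled.

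By Markov's inequality, the probability of completing all $R$ rounds with unsettled mass above $\varepsilon$ is at most $2^{-R}/\varepsilon\le\delta/3$. By the Chernoff bound, the probability of stopping early with such mass is at most $\delta/3$. ∎

### 5.2 Predicting Preferences With an Unknown Embedding

We now turn to utilities of rank $m$, where the obstacle is computational. Neither the embedding nor $F$ is known.

The algorithm queries *splices*, each made of a prefix of one sampled string and a suffix of another. At any cut, the true values of the splices form a low-rank table, but we observe only the approximate order of its entries. Finding a low-rank table with this order is a nonconvex problem. We show that the order alone reveals a subspace that nearly contains the columns of the true table. Closeness to this subspace is a convex condition, and any values that satisfy it can be extended to new strings by regression.

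Let $\bar x$ denote $x$ with everything after its context replaced by a fixed string. Given strings $x^1,\dots,x^n$, let $Z$ be the set of their splices. For $v:Z\to\mathbb R$ and $0\le j\le d$, define the $n\times n$ table
$$H_j[v](a,b)=\tfrac1n\,v(x^a_{\le j}\,x^b_{>j}).$$
We write $\|\cdot\|_*$ for the nuclear norm, and use the parameters
$$\lambda=\frac\varepsilon{20},\quad\rho=\frac{\lambda\gamma}2,\quad\eta=\frac{\varepsilon\rho}{128\sqrt{d^3q}},\quad\theta=\frac\eta{12\sqrt m},$$
$$J=\lceil\theta^{-2}\rceil,\quad M=2mJ^2,\quad K=4dqM+2.$$
The sample size $n=\Theta((K^2\log K+\log\frac1\delta)/\varepsilon^2)$ is taken to be a multiple of $2J$.

---

**Algorithm 3: Active Learning With an Unknown Embedding**

1. Draw $n/2$ pairs $(x^{2i-1},x^{2i})$. For each $z\in Z$, score the pair $(\bar z,z)$ with $\lceil4\omega(\theta)^{-2}\ln(4|Z|/\delta)\rceil$ queries, and call the result the score of $z$. Order each sampled pair so that $x^{2i}$ scores at least as high as $x^{2i-1}$.
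2. For each cut $j$, sort the $n^2$ table positions by score and divide them into $J$ equal consecutive bins. Let $L_{j1},\dots,L_{jJ}$ be the indicator matrices of the bins, divided by $n$. Let $\Pi_j$ project onto the top $M$ eigenvectors of $\sum_iL_{ji}L_{ji}^T$.
3. Put $\mu_i(v)=v(x^{2i})-v(x^{2i-1})$ and $\mathcal N(v)=\max_j\|(I-\Pi_j)H_j[v]\|_*$. Find $\hat v\in[-1,1]^Z$ that maximizes, to within $\lambda\rho$, the concave function
$$\Psi(v)=\frac2n\sum_{i=1}^{n/2}\min\{\mu_i(v),2\rho\}-\frac\rho\eta\,\mathcal N(v).$$
4. For $1\le j\le d$, let $s_{j,1},\dots,s_{j,4M}$ be the top $2M$ right singular vectors of $H_j[\hat v]$, followed by those of $H_{j-1}[\hat v]$. Define vectors in $\mathbb R^n$ by
$$\mathbf v(b)=\hat v(x^b),\qquad\psi_{j,\sigma,l}(b)=\mathbf 1\{x^b_j\ne\sigma\}\,s_{j,l}(b)\quad(\sigma\in\Sigma).$$
5. Return $\hat u$, where $\hat u(x)$ is the value of $t$ in the minimizer $(t,p)$ of
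$$\Big\|\mathbf v-t\mathbf 1+\sum_{j,l}p_{j,l}\,\psi_{j,x_j,l}\Big\|_2^2+\frac{\eta^2}M\big(t^2+\|p\|_2^2\big).\tag{3}$$

---

**Theorem 8.** *Let $\theta=\Theta(\varepsilon^2\gamma/\sqrt{d^3qm})$ be as above, and suppose $\omega(\theta)>0$. Without knowing $F$, Algorithm 3 learns utilities of rank at most $m$ in time*
$$\mathrm{poly}\big(m,d,q,1/\gamma,1/\varepsilon,\log(1/\delta),1/\omega(\theta)\big).$$
*The guarantee also holds if $u$ is only within $\theta$, pointwise, of such a utility.*

The proof is given in the appendix.

The tolerance of order $1/\sqrt m$ covers some models that have no exact low-rank form. Consider $u(x)=\sum_{i\le k}w_i\sigma_i(a_i^Tx)$ on $\{0,1\}^d$, with $w$ in the simplex, 1-Lipschitz activations into $[0,1]$, and $\|a_i\|_1\le\Lambda$. Rounding the entries of each $a_i$ toward zero, to multiples of $\theta/d$, changes $u$ by at most $\theta$. The result has rank at most $k(2d\Lambda/\theta+1)$. Since $1/\theta$ grows only as $\sqrt m$, this is at most $m$ for a polynomially large $m$.

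The next theorem shows that the resolution $1/\sqrt m$ cannot be replaced by a coarser power of $m$.

**Theorem 9.** *Suppose Assumption 1 holds. Let $q=2$, let $d=d(\kappa)$ be as in Proposition 3, and let $m\ge1225d$. The values of $m$, $F$ and $\gamma$ may depend on $\kappa$. An active learner for rank $m$ with $\varepsilon=\delta=1/10$ that runs in time $\mathrm{poly}(\kappa)$ must, for all large $\kappa$, make at least*
$$\tfrac1{100}\,\omega\big(35\sqrt{d/m}\big)^{-2}$$
*queries. In particular, no such learner exists if this quantity is not polynomially bounded.*

*Proof.* Suppose that for infinitely many $\kappa$ the learner makes at most $Q$ queries, with $Q$ below this bound. Take $\bar G$ and $\mathcal P$ from Proposition 3. For a context $c$ with first block $z$, let $S(c)=c+z^\ell$ over $\mathbb F_2$. This map is linear and vanishes exactly on valid contexts.

Apply Lemma 4 on $\mathbb F_2^{d-1}$ with $\theta=35\sqrt{d/m}$, and define
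$$g(c)=g_{\bar G(c)}(S(c)).$$
Then $g$ is an average of $k$ functions. The $i$-th is determined by $\bar G(c)$ and $h_i(S(c))$, so it is computed in one pass with $5\cdot2^r$ states. Hence $u_g$ has rank at most $5k2^r\le1200d/\theta^2\le m$. On valid contexts, $g(z^\ell)=\gamma G(z)$.

Given an oracle for $G$, simulate the learner as follows. Answer queries on a valid context $z^\ell$ according to the gap $\gamma G(z)$, and queries on any other context according to the gap $t_0$. By Lemmas 1(b) and 4, the simulated view is within $0.1$ of the true one. The output therefore predicts $G$ on a fresh input with probability at least $0.71$. For a random oracle this probability is at most $\frac12+Q2^{-\kappa}$.

Hard-wiring $F(\gamma)$ and $F(t_0)$ to $\kappa$ bits gives a polynomial-size distinguisher, contradicting Assumption 1. ∎

Every pair drawn from $\mathcal P$ in this proof has $|g|=\gamma$, so the hardness is not caused by near ties.

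### 5.3 The Dichotomy

We can now classify all noise distributions.

**Theorem 10.** *Fix $F$ and $\gamma\in(0,1]$, and consider the following statements.*

1. *$F$ is nowhere flat.*
2. *For every embedding, $\mathcal U_\phi$ is actively learnable with $\mathrm{poly}(m,\log\frac1\varepsilon,\log\frac1\delta)$ queries.*
3. *Utilities of rank $m$ are actively learnable in time $\mathrm{poly}(m,d,q,\frac1\varepsilon,\log\frac1\delta)$.*

*Statements 1 and 2 are equivalent, and they imply statement 3. Under Assumption 1, all three are equivalent. When statement 1 holds, the learners need to know only its constants $c$ and $C$.*

*Proof.* For $0\le a\le a'\le\pi/2$, the identity $\sin^2a'-\sin^2a=\sin(a'-a)\sin(a'+a)$ shows that this difference lies between $\sin^2(a'-a)$ and $a'-a$. Hence, for $t<t'$,
$$\tfrac4{\pi^2}\big(A(t')-A(t)\big)^2\le F(t')-F(t)\le A(t')-A(t).$$
The intervals in the definition of $\omega(\theta)$ have length at least $\theta\gamma$, and they include all subintervals of $[-1,1]$ of length at least $\theta$. So statement 1 holds exactly when $1/\omega(\theta)\le\mathrm{poly}(1/\theta)$. Theorems 7 and 8 then give statements 2 and 3.

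Assume statement 2. Apply Theorem 5 with $\varepsilon=2^{-\kappa}$ and $m=484\kappa^3$. This gives $\min\{2^\kappa,\omega(1/\kappa)^{-2}\}\le\mathrm{poly}(\kappa)$, so $1/\omega(1/\kappa)\le\mathrm{poly}(\kappa)$ for large $\kappa$. Statement 1 follows by monotonicity of $\omega$.

Assume statement 3 and Assumption 1. Theorem 9 with $m=1225d\kappa^2$ gives the same bound on $1/\omega(1/\kappa)$. ∎

The standard models are nowhere flat at any fixed noise level. They differ sharply as the noise decreases.

**Proposition 11.** *Let $B\ge1$ and $\theta\in(0,1]$.*

*(a) For the Bradley-Terry model $F(t)=1/(1+e^{-Bt})$,*
$$\tfrac4{\pi^2}e^{(1-\theta)B}\le\omega(\theta)^{-2}\le16e^B/(\theta\gamma B)^2.$$

*(b) For the Thurstone-Mosteller model $F(t)=\Phi(Bt)$,*
$$\tfrac4{\pi^2}e^{(1-\theta)^2B^2/2}\le\omega(\theta)^{-2}\le8\pi e^{B^2/2}/(\theta\gamma B)^2.$$

*(c) For Cauchy noise, $F(t)=\frac12+\frac1\pi\arctan(Bt)$,*
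$$\omega(\theta)^{-2}\le\big(2\pi B/(\theta\gamma)\big)^2.$$

*Proof.* The interval $[1-\theta,1]$ gives
$$\omega(\theta)\le\arcsin\sqrt{1-F(1-\theta)}\le\tfrac\pi2\sqrt{1-F(1-\theta)}.$$
For $t\ge0$, we have $1-F(t)\le e^{-Bt}$ in (a) and $1-F(t)\le e^{-B^2t^2/2}$ in (b). The lower bounds follow.

For the upper bounds, $\omega(\theta)\ge\theta\gamma\min_{[-1,1]}A'$, where $A'=F'/(2\sqrt{F(1-F)})$. In (a), $A'=B/(4\cosh(Bt/2))\ge Be^{-B/2}/4$. In (b), $F(1-F)\le e^{-B^2t^2/2}$ gives $A'\ge Be^{-B^2/4}/\sqrt{8\pi}$. In (c), $A'\ge F'\ge1/(2\pi B)$. ∎

## 6 Conclusion

We characterized the noise distributions under which same-context comparison queries give polylogarithmic label complexity for linear utilities, and polynomial-time learning for unknown sequential embeddings. The two conditions coincide, and both exclude noise-free responses. The benefit of noise that Ge et al. [13] observed for passive estimation thus extends to active prediction, where noise becomes necessary.

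Our lower bounds are worst-case over embeddings, and they use the restriction to a shared context. For example, Algorithm 3 uses responses only to sort strings, which noise-free comparisons across contexts could also do. Several quantitative questions remain. We do not know whether the extra factor of $m$ for unknown noise is necessary, and the polynomial in Theorem 8 is far too large for practice. It would also be useful to have an analogous classification for choices from longer lists.

## A: Proof of Theorem 8

Let $u^*:\Sigma^d\to[0,1]$ have rank at most $m$, with $|u-u^*|\le\theta$. Put
$$f(x)=u^*(x)-u^*(\bar x)\in[-1,1].$$
At a cut inside the context, $x\mapsto u^*(\bar x)$ has rank at most $m$. At any later cut it depends only on the prefix. Thus every $H_j[f]$ has rank at most $2m$.

By Lemma 1(a), all scores have error below $\omega(\theta)/2$, except with probability $\delta/2$. Assume this event. If $z$ scores no higher than $z'$, then the gap of $(\bar z,z)$ exceeds that of $(\bar z',z')$ by less than $\theta$. Consequently,
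$$f(z)\le f(z')+5\theta.\tag{4}$$

**Step 1: The true values satisfy $\mathcal N(f)\le\eta$.**

Fix a cut $j$, and traverse its table in the sorted order. By (4), the running maximum of $f$ stays within $5\theta$ of $f$. Let $c_i\in[-1,1]$ be the smallest value of this running maximum on bin $i$, and let $o_i$ be its oscillation there. Then $\sum_io_i\le2$. Therefore $H_j[f]=S+E$, where
$$S=\sum_ic_iL_{ji},\qquad\|E\|_F\le5\theta+\Big(\frac1J\sum_io_i^2\Big)^{1/2}\le7\theta.$$

The matrix $\sum_iL_{ji}L_{ji}^T$ has trace $1$. Every unit vector $y$ in the kernel of $\Pi_j$ thus satisfies
$$\sum_i\|L_{ji}^Ty\|_2^2\le1/M.\tag{5}$$
By Cauchy-Schwarz, $\|(I-\Pi_j)S\|_{op}\le\sqrt{J/M}$.

The matrix $X=(I-\Pi_j)H_j[f]$ has rank at most $2m$. So $\|X\|_*=\langle X,O\rangle$ for a partial isometry $O$ of rank at most $2m$. We bound the contribution of $S$ using $\|O\|_*\le2m$, and that of $E$ using $\|O\|_F\le\sqrt{2m}$:
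$$\|X\|_*\le2m\sqrt{J/M}+7\theta\sqrt{2m}\le8\theta\sqrt{2m}<\eta.$$

**Step 2: The fitted values order most sampled pairs with a margin.**

Since $\Psi(0)=0$ and the first term of $\Psi$ is at most $2\rho$, approximate optimality gives $\mathcal N(\hat v)\le3\eta$.

Call a sampled pair *clear* if $|g|\ge\gamma$. Its gap is the difference of the two gaps that were scored for its members. Step 1 of the algorithm therefore orders it correctly, and $\mu_i(f)\ge\gamma-2\theta$. Every sampled pair has $\mu_i(f)\ge-5\theta$, by (4).

Call a pair *bad* if it is clear and $\mu_i(\hat v)<\rho$. Let $\beta$ be the fraction of bad pairs, and compare $\hat v$ with $v'=(1-\lambda)\hat v+\lambda f$.

- On a bad pair, $\mu_i$ increases by at least $\lambda(\gamma-2\theta-\rho)\ge\rho$. So $\min\{\mu_i,2\rho\}$ increases by at least $\rho$.
- On any other pair, concavity shows that $\min\{\mu_i,2\rho\}$ decreases by at most $\lambda(2\rho+5\theta)\le3\lambda\rho$.
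- By convexity and Step 1, the penalty $(\rho/\eta)\mathcal N$ increases by at most $\lambda\rho$.

Since $\Psi(v')-\Psi(\hat v)\le\lambda\rho$, we obtain $\beta\le5\lambda=\varepsilon/4$.

**Step 3: The regression reproduces the fitted values on the sample.**

Write $H_j=H_j[\hat v]$. It is the sum of a matrix of rank at most $M$ and a matrix of nuclear norm at most $3\eta$. Beyond the first $M$, the singular values of the second matrix are each at most $3\eta/M$, and they sum to at most $3\eta$. Hence the rank-$2M$ truncated SVD $B_j$ of $H_j$ satisfies
$$\|H_j-B_j\|_F\le3\eta/\sqrt M,\qquad\|B_j\|_F\le\|H_j\|_F\le1.\tag{6}$$

As $j$ goes from $0$ to $d$, the splice $x^a_{\le j}x^b_{>j}$ changes from $x^b$ to $x^a$. It does not change at step $j$ if $x^a_j=x^b_j$. Telescoping gives
$$\hat v(x^a)-\hat v(x^b)=n\sum_{j=1}^d\mathbf 1\{x^b_j\ne x^a_j\}\,(H_j-H_{j-1})(a,b).\tag{7}$$

Consider (3) at $x=x^a$. Choose $t=\hat v(x^a)$. Let $p_{j,\cdot}$ list the coordinates of the rows $nB_j(a,\cdot)$ and $-nB_{j-1}(a,\cdot)$ in their respective singular vectors. By (7), the residual at $b$ is
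$$-n\sum_{j=1}^d\mathbf 1\{x^b_j\ne x^a_j\}\,\big((H_j-B_j)-(H_{j-1}-B_{j-1})\big)(a,b).$$
By (6), the matrix of these residuals has Frobenius norm at most $6dn\eta/\sqrt M$. The sum over $a$ of $t^2+\|p\|_2^2$ is at most $n+2dn^2$. Thus the residual vectors $e_a$ at the actual minimizers satisfy
$$\sum_a\|e_a\|_2^2\le39d^2n^2\eta^2/M.$$

Every $e_a$ lies in the span of the $K$ vectors $\mathbf v$, $\mathbf 1$ and $\psi_{j,\sigma,l}$. Let $P$ be the orthogonal projection onto this span. Then $|e_a(a)|\le\sqrt{P_{aa}}\,\|e_a\|_2$, and $\sum_aP_{aa}\le K\le6dqM$.

All the vectors $\psi_{j,x^a_j,l}$ vanish at coordinate $a$, so $e_a(a)=\hat v(x^a)-\hat u(x^a)$. By Cauchy-Schwarz,
$$\frac1n\sum_a|\hat v(x^a)-\hat u(x^a)|\le\sqrt{6dqM}\cdot\frac{\sqrt{39}\,d\eta}{\sqrt M}<16\sqrt{d^3q}\,\eta=\frac{\varepsilon\rho}8.$$
The dimension $M$ cancels here, which is why we penalize the nuclear norm.

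It follows that the two deviations within a sampled pair sum to $\rho$ or more for at most an $\varepsilon/4$ fraction of the pairs. Together with Step 2, this shows that $\hat u$ has empirical error at most $\varepsilon/2$.

**Step 4: Generalization and running time.**

The function $\hat u$ depends on the data only through the $K\times K$ Gram matrix $\Gamma$ of $\mathbf v$, $\mathbf 1$ and the $\psi_{j,\sigma,l}$. The normal equations of (3) are positive definite. By Cramer's rule, $\hat u(x)=p_x(\Gamma)/q_x(\Gamma)$, where $p_x$ and $q_x$ are fixed polynomials of degree at most $K$, and $q_x(\Gamma)>0$.

For a fixed target $u$, whether $\hat u$ errs on $(x,x')$ is therefore decided by the sign of $p_{x'}q_x-p_xq_{x'}$. This polynomial has degree at most $2K$ in $K^2$ variables. The error sets thus have VC dimension $O(K^2\log K)$, independently of $n$. By our choice of $n$, the true error exceeds the empirical error by at most $\varepsilon/2$, except with probability $\delta/2$. Hence $e_\gamma\le\varepsilon$ with probability at least $1-\delta$.

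Finally, $|Z|\le(d+1)n^2$. The function $\Psi$ is concave, with a polynomially bounded Lipschitz constant, on a box of polynomial dimension. Projected supergradient ascent therefore reaches accuracy $\lambda\rho$ in polynomial time. The eigenvectors and singular vectors enter only through (5) and (6), and the conclusions drawn from these have constant-factor slack, so inverse-polynomial accuracy in those bounds suffices. Evaluating $\hat u$ requires solving one linear system. ∎
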